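\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fs}{f^{\star}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\hAff}{\widehat{\operatorname{Aff}}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Wall}{\widehat{W}}
\newcommand{\Wval}{\widehat{W}_{v}}

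\title{\bfseries Estimating the Hellinger Distance from a Smooth\\ Density Ratio: Exact Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct density ratio methods assume that the ratio of two densities is smooth and leave the densities themselves unrestricted. We determine how accurately the squared Hellinger distance, or equivalently the minimum of the balanced Hellinger risk, can be estimated in this model. If the log ratio is locally $\alpha$-H\"older on $\R^d$ and the inputs have enough moments, the minimax error with $N$ observations per distribution is of exact order
\[
 (N\log N)^{-2\alpha/d}+N^{-1/2}.
\]
The result covers every $\alpha>0$ and anisotropic smoothness. The distributions need not have Lebesgue densities, and no tail condition is placed on the ratio. Thus the parametric rate is attainable if and only if $\alpha\ge d/4$. Above this threshold our estimator is asymptotically normal. Below it, the problem is polynomially harder than with smooth densities, unlike estimation of the ratio itself. On a cube, the same rate holds for the Kullback--Leibler and other smooth divergences. The estimator corrects a held-out Hellinger risk by two runs of stochastic gradient descent. Chebyshev extrapolation of each run gives it the bias of a run on $N\log N$ observations, for every input distribution. As a consequence, the excess risk of a fitted density ratio can be estimated without knowing the true ratio.

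\medskip\noindent\textbf{Keywords:} Density ratio, Hellinger distance, divergence estimation, minimax rate, Chebyshev extrapolation
\end{abstract}

\section{Introduction}

The case for estimating a density ratio $\mathrm dP/\mathrm dQ$ directly is that the ratio can be simple when $P$ and $Q$ are not. \citet{LG26} develop this idea for the balanced Hellinger risk. They assume H\"older smoothness only of $\fs=\log(\mathrm dP/\mathrm dQ)$, with exponent $\alpha_j$ along coordinate $j$. Under tail conditions and a condition on the training trajectory, their boosted trees reach excess risk $N^{-2\ab/(2\ab+1)}$ up to logarithms, where $1/\ab=\sum_j1/\alpha_j$. This is the rate one would obtain with smooth densities, so rough densities cost essentially nothing.

The minimum value of that risk is $1-\Hel^2(P,Q)$. In two-sample comparison and in the evaluation of generative models, this number is often the final object of interest. It is also needed to judge a fitted ratio. On their public datasets, Liu and Guo can report test risks but not excess risks, because the minimum is unknown. We ask how well it can be estimated when only the ratio is smooth.

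The usual variational approach reports the risk of a fitted ratio \citep{NWJ10}. On held-out data its bias equals the excess risk, whose worst-case order exceeds $N^{-1/2}$ when $\ab<1/2$. Faster estimators are known when both densities are smooth and bounded below \citep{KKPW14}, but these are the assumptions that direct methods are meant to avoid. Our main result, Theorem~\ref{thm:main}, gives the answer without them:
\begin{equation}\label{eq:rate}
 \inf_{\widehat T}\ \sup_{(P,Q)}\ \E\bigl|\widehat T-\Hel^2(P,Q)\bigr|
 \ \asymp\ \varepsilon_N:=\bigl(N\log(eN)\bigr)^{-2\ab}+N^{-1/2}.
\end{equation}
For a Lipschitz log ratio, for example, the rate is $N^{-1/2}$ when $d\le4$ and $(N\log N)^{-2/d}$ when $d\ge5$.

Three difficulties arise. First, the rate corresponds to a partition with $N\log N$ cells, almost all of which contain no observation. Second, the distributions may concentrate near curves, surfaces or finite sets, so local polynomial Gram matrices can be singular or arbitrarily ill conditioned. Third, the derivatives of the functional blow up where the ratio approaches zero or infinity.

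\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{An estimator for arbitrary input distributions.} We make one pass of stochastic gradient descent over multiscale polynomial features and combine about $\log N$ averages of the iterates with Chebyshev coefficients. The result has the bias associated with $N\log N$ observations, while its linear functionals have nearly parametric variance (Theorem~\ref{thm:sgd}). The analysis needs no bound on any Gram matrix inverse.
\item \textbf{Matching bounds, including the logarithm.} A moment-matching argument shows that no estimator improves on \eqref{eq:rate} (Theorem~\ref{thm:lower}). This gives the exact rate for smooth divergences on a cube (Theorem~\ref{thm:cube}).
\item \textbf{Unbounded ratios, inference and excess risk.} For the Hellinger distance the rate extends to $\R^d$ with no logarithmic loss and no tail condition on the ratio. A central limit theorem holds when $\ab>1/4$ (Theorem~\ref{thm:main}). Corollary~\ref{cor:excess} estimates the excess risk of any fitted ratio.
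\end{enumerate}

\noindent\textbf{Paper organization.} Section~\ref{sec:problem} describes the model and the estimator. Section~\ref{sec:results} states the results, and Section~\ref{sec:related} compares them with earlier work. All proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Formulation and Algorithm}\label{sec:problem}

We first rewrite the target as a functional of a regression function. We then construct its estimator on the unit cube. The extension to $\R^d$ is in Section~\ref{sec:unified}.

\subsection{Hellinger Affinity and Balanced Hellinger Risk}

Let $P$ and $Q$ be probability measures on $\R^d$ with $\mathrm dP=e^{\fs}\mathrm dQ$. We observe independent i.i.d.\ samples $X_1,\dots,X_N\sim P$ and $X_1',\dots,X_N'\sim Q$. Put
\[
 \mu=\tfrac12(P+Q),\qquad \eta=\tanh(\fs/2),
\]
so that $\mathrm dP=(1+\eta)\dd\mu$ and $\mathrm dQ=(1-\eta)\dd\mu$. The balanced Hellinger risk is
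\[
 \cR[f]=\tfrac12\E_P\,e^{-f/2}+\tfrac12\E_Q\,e^{f/2},
\]
and $\widehat\cR_N[f]$ is its empirical version. Its minimum is the Hellinger affinity
\[
 \cR[\fs]=\Aff(P,Q)=\int\sqrt{1-\eta^2}\dd\mu=1-\Hel^2(P,Q).
\]
The excess risk is $\cE[f]=\cR[f]-\cR[\fs]$.

More generally, fix a convex or concave function $\varphi\in C^3(-1,1)$ and define
\[
 \Psi=\Psi(P,Q)=\int\varphi(\eta)\dd\mu .
\]
The choice $\varphi(t)=(1-t)F\bigl((1+t)/(1-t)\bigr)$ gives the divergence $\int F(\mathrm dP/\mathrm dQ)\dd Q$. This includes the Kullback--Leibler, $\chi^2$ and Jensen--Shannon divergences, for all of which $\varphi''(0)\ne0$.

Let $W$ be the law of $(Z,Y)$, where $Y$ is a fair sign, $Z\sim P$ given $Y=1$, and $Z\sim Q$ given $Y=-1$. Then $Z\sim\mu$ and $\E[Y\mid Z]=\eta(Z)$. We write $Wu=\int u\dd W$. Thus $\Psi=W\psi^\star$, where
\[
 \psi^\star(x,y)=\varphi(\eta(x))+\varphi'(\eta(x))\,(y-\eta(x)).
\]
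The \emph{balanced average} $\Wall u$ is half the sample mean of $u(X_i,1)$ plus half the sample mean of $u(X_i',-1)$. For $\varphi(t)=\sqrt{1-t^2}$ one finds $\psi^\star(x,y)=e^{-y\fs(x)/2}$, and hence $\Wall\psi^\star=\widehat\cR_N[\fs]$.

Fix $\alpha_1,\dots,\alpha_d>0$, and set $r_j=\lceil\alpha_j\rceil-1$ and $1/\ab=\sum_j1/\alpha_j$. For a box $A$, let $[f]_A$ be the least $H$ such that, for every $j$,
\[
 |\partial_j^if(x)|\le H\quad(1\le i\le r_j),\qquad
 |\partial_j^{r_j}f(x+te_j)-\partial_j^{r_j}f(x)|\le H|t|^{\alpha_j-r_j}
\]
whenever $x,x+te_j\in A$. For $H>0$, let $\cP_0(H)$ consist of all pairs $(P,Q)$ on $[0,1]^d$ for which some version of $\fs$ satisfies $[\fs]_{[0,1]^d}\le H$. In this class $\fs$ oscillates by at most $dH$. Since $\E_Qe^{\fs}=1$, it follows that $|\eta|\le\bar\eta:=\tanh(dH/2)$. We set
\[
 C_\varphi=1+\max_{|t|\le\bar\eta}\bigl(|\varphi(t)|+2|\varphi'(t)|+|\varphi''(t)|\bigr).
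\]

\subsection{Multiscale Features and Chebyshev Extrapolation}\label{sec:algorithm}

On the cube we allow unequal sample sizes, and $N$ denotes the smaller one. The parameters are $a=\min\{\ab,1/3\}$ and
\begin{equation}\label{eq:parameters}
 (n,\tau)=
 \begin{cases}
 (\lfloor N/6\rfloor,\ 1),&\ab\le1/4,\\
 (\lfloor N/(6\log N)\rfloor,\ (\log N)^{-2}),&\ab>1/4,
 \end{cases}
 \qquad
 L=\max\Bigl\{1,\Bigl\lfloor\frac{1-4\ab}{24}\log n\Bigr\rfloor\Bigr\}.
\end{equation}
We take $N$ large enough that $n\ge2$ and $1/n\le\tau\le1$. For the finitely many smaller $N$, the estimator is zero.

For $i\le3n$, draw a fair sign $Y_i$, and let $Z_i=X_i$ if $Y_i=1$ and $Z_i=X_i'$ otherwise. This gives three independent \emph{training samples} of size $n$ from $W$. The observations with $i>3n$ are held out, and $\Wval$ denotes their balanced average.

\medskip\noindent\textbf{Partitions.} For $l\ge0$, let $\Pi_l$ be the partition of $[0,1]^d$ into congruent cells with side lengths $2^{-\lfloor l\ab/\alpha_j\rfloor}$. These partitions are nested, and $2^{l-d}\le|\Pi_l|\le2^l$. Let $D=\prod_j(r_j+1)$. For a cell $A$, rescale $A$ to the unit cube, and list the $D$ monomials of degree at most $r_j$ in the $j$th rescaled coordinate. Let $v_A(x)\in\R^D$ be this list divided by $\sqrt D$ for $x\in A$, and zero for $x\notin A$. Then $\|v_A(x)\|_2\le1$.

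\medskip\noindent\textbf{Pilot.} The first training sample gives a pilot estimator of $\eta$. Fix $x$ and a level $0\le l\le\log_2n$, and let $A\in\Pi_l$ contain $x$. Call $b\in\R^n$ \emph{admissible} if $b_i=0$ whenever $Z_i\notin A$, and $\sum_ib_iv_A(Z_i)=v_A(x)$. Define
\begin{equation}\label{eq:pilot}
 \rho(x)^2=\min_l\ \min_{b\text{ admissible}}\bigl(4^{-al}\|b\|_1^2+\|b\|_2^2\bigr).
\end{equation}
Let $\hat\eta(x)$ be $\sum_ib_iY_i$, clipped to $[-\bar\eta,\bar\eta]$, for the minimizer with the smallest level. If no admissible vector exists, set $\rho(x)=\infty$ and $\hat\eta(x)=0$. Define the weight
\[
 w(x)=|\varphi''(\hat\eta(x))|/C_\varphi\in[0,1].
\]

\noindent\textbf{Features.} Put
\[
 l_1=\lceil\log_2(nL)\rceil,\qquad l_0=\lceil(1-2a)l_1\rceil,\qquad k=2^{l_1},\qquad k_0=2^{l_0}.
\]
We call the cells of $\Pi_{l_0}$ \emph{blocks}. Let $\hat\mu$ be the empirical input distribution of the first training sample. For $x$ in a block $B$, define
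\begin{equation}\label{eq:features}
 \Phi(x)=\sqrt{\kappa_B}\,\bigl(\sqrt{\omega_l}\,v_A(x)\bigr)_{l_0\le l\le l_1,\ A\in\Pi_l},
 \qquad \kappa_B=\frac{\tau}{1+k_0\hat\mu(B)}.
\end{equation}
Here $\omega_{l_0}=1/2$ and $\omega_l=(l_1-l+1)^{-2}/4$ for $l>l_0$. These weights sum to less than one, so $\|\Phi(x)\|_2^2\le\kappa_B\le\tau$. The factor $\kappa_B$ shortens the gradient steps in blocks of large mass.

\medskip\noindent\textbf{Extrapolation.} Let $K(x,x')=\ip{\Phi(x)}{\Phi(x')}$. On the second training sample, reindexed by $1,\dots,n$, run
\begin{equation}\label{eq:sgd}
 g_0=0,\qquad g_i=g_{i-1}+w(Z_i)\bigl(Y_i-g_{i-1}(Z_i)\bigr)K(Z_i,\cdot).
\end{equation}
Let $U_r$ be the Chebyshev polynomial of the second kind, so that $U_r(\cos\vartheta)=\sin((r+1)\vartheta)/\sin\vartheta$. Since $U_{2L-2}$ is even, we may define coefficients $c_s$ by
\[
 \pi_L(y)=\frac{U_{2L-2}(\sqrt y)}{2L-1}=\sum_{s=0}^{L-1}c_sy^s .
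\]
With $m=\lfloor n/L\rfloor$, the output of the run is
\begin{equation}\label{eq:extrapolate}
 g=\sum_{s=0}^{L-1}c_s\cdot\frac1m\sum_{i=0}^{m-1}g_{sm+i}.
\end{equation}
For $L=1$ this is the ordinary average of the iterates. Algorithm~\ref{alg} assembles the estimator.

\begin{algorithm}[ht]
\caption{Divergence estimation on the unit cube}\label{alg}
\begin{enumerate}
\item From the first training sample, compute $\hat\eta$, $w$ and $\Phi$.
\item Apply \eqref{eq:sgd} and \eqref{eq:extrapolate} to the second and third training samples, obtaining $g$ and $g'$.
\item With all functions evaluated at $x$, set
\[
 \hat\psi(x,y)=\varphi(\hat\eta)+\varphi'(\hat\eta)(y-\hat\eta)
 +\tfrac12\varphi''(\hat\eta)\bigl[(y-\hat\eta)^2-(y-g)(y-g')\bigr].
\]
\item Return $\widehat\Psi$, the value $\Wval\hat\psi$ clipped to $[-C_\varphi,C_\varphi]$.
\end{enumerate}
\end{algorithm}

For the affinity, the first two terms of $\hat\psi$ give the held-out balanced Hellinger risk of the pilot. The last term estimates the pilot's excess risk and subtracts it.

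\section{Main Results}\label{sec:results}

We decompose the error of Algorithm~\ref{alg}, bound its two systematic parts, and state a lower bound. We then combine these results. Constants $C,c>0$ may change between occurrences. They depend only on $d$, the $\alpha_j$, $\varphi$ and the parameters of the class under consideration.

\subsection{Assumptions and Error Decomposition}

On $\R^d$ we use two assumptions.

\begin{assumption}[Local smoothness]\label{asm:smooth}
For constants $H_0>0$ and $\zeta\ge0$, some version of $\fs$ on $\R^d$ satisfies $[\fs]_{[-u,u]^d}\le H_0(1+u)^\zeta$ for all $u\ge1$.
\end{assumption}

\begin{assumption}[Input moments]\label{asm:moment}
For constants $M_0\ge1$ and $s_0>d+\zeta\sum_j\max\{1,1/\alpha_j\}$, we have $\int\|x\|_\infty^{s_0}\dd\mu\le M_0$.
\end{assumption}

Let $\cP$ be the class of pairs satisfying both. These assumptions follow from Assumptions~3 and~2 of \citet{LG26}, respectively, where $\alpha_j\le1$. We do not use their Assumption~1, which requires exponential moments of the ratio and its reciprocal. In particular, any two nondegenerate Gaussian distributions are allowed.

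The analysis begins on $\cP_0(H)$. Given the training samples and $Z=x$, the bracket in $\hat\psi(Z,Y)$ has mean $(\eta-\hat\eta)^2-(g-\eta)(g'-\eta)$. Taylor's formula for $\varphi$ at $\hat\eta$ therefore gives
\begin{equation}\label{eq:decomposition}
 \Wval\hat\psi-\Wval\psi^\star
 =\mathrm{Rem}-\frac12\int\varphi''(\hat\eta)(g-\eta)(g'-\eta)\dd\mu
 +(\Wval-W)(\hat\psi-\psi^\star),
\end{equation}
with $|\mathrm{Rem}|\le C\int|\hat\eta-\eta|^3\dd\mu$. We call the three terms the \emph{pilot error}, the \emph{residual-product error} and the \emph{evaluation error}. The comparison quantity $\Wval\psi^\star$ has mean $\Psi$ and variance at most $C/N$.

\subsection{Pilot Error}

The remainder is cubic, so an $L^2$ bound on the pilot is not enough. Choosing the level separately at each point in \eqref{eq:pilot} gives the required third moment for every $\mu$.

\begin{theorem}[Pilot error]\label{thm:pilot}
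For every $(P,Q)\in\cP_0(H)$,
\[
 \E\int|\hat\eta-\eta|^3\dd\mu\le Cn^{-3a/(2a+1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:pilot}. The exponent exceeds $2a$ when $a<1/4$, and it is at least $1/2$ when $a\ge1/4$.

\subsection{Residual-Product Error}

Write $\ip{\cdot}{\cdot}_w$ and $\|\cdot\|_w$ for the inner product and norm of $L^2(w\dd\mu)$. Since $\varphi''$ has constant sign, the residual-product error is a constant multiple of $\ip{g-\eta}{g'-\eta}_w$. Let $\E_1$ denote expectation given the first training sample. Define
\[
 \Gamma=e^{6L},\qquad \cG=\{\kappa_B\,\mu(B)\le2/k_0\text{ for every block }B\}.
\]

\begin{theorem}[Residual-product error]\label{thm:sgd}
For every $(P,Q)\in\cP_0(H)$ we have $\Prob(\cG^c)\le C/n$. On $\cG$,
\begin{align}
 \|\E_1g-\eta\|_w^2&\le C\tau^{-1}(nL)^{-2a},\label{eq:bias}\\
 \E_1\ip{u}{g-\E_1g}_w^2&\le C\Gamma\|u\|_w^2/n\quad\text{for all }u\in L^2(w\dd\mu),\label{eq:weak}\\
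 \E_1\|g-\E_1g\|_w^2&\le C\Gamma\tau,\qquad \sup_x\E_1g(x)^2\le C\Gamma.\label{eq:strong}
\end{align}
Consequently, on $\cG$,
\begin{equation}\label{eq:product}
 \E_1\bigl|\ip{g-\eta}{g'-\eta}_w\bigr|\le C\Bigl(\tau^{-1}(nL)^{-2a}+\Gamma\sqrt{\tau/n}\Bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. Extrapolation multiplies the effective sample size in the bias by $L$, at the price of a factor $e^{6L}$ in the variance. The function $g$ need not be a consistent estimator of $\eta$. Only its inner product with an independent copy matters, and that is controlled by \eqref{eq:weak}. When $\ab<1/4$, there is a polynomial gap between $n^{-2\ab}$ and $n^{-1/2}$, which allows $L$ to be of order $\log n$.

\subsection{Lower Bound}

The next theorem shows that no larger gain is possible. The infimum includes randomized estimators based on $N$ observations from each distribution.

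\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $\varphi''(0)\neq0$. For every $H>0$ and $N\ge1$,
\[
 \inf_{\widehat T}\sup_{(P,Q)\in\cP_0(H)}\E|\widehat T-\Psi|\ge c\,\varepsilon_N .
\]
The bound holds already for pairs whose Lebesgue densities are at most $C\log^2(eN)$ and whose log ratio has a smooth version with compact support in $(0,1)^d$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, lets the unknown mass of a small region determine whether $P$ and $Q$ differ there. A single observation in a region says nothing about such a difference. The masses are then chosen so that the information in regions with $2,3,\dots,\lceil\log N\rceil$ observations cancels exactly.

\subsection{Unified Bounds and Excess-Risk Estimation}\label{sec:unified}

Combining Theorems~\ref{thm:pilot} and~\ref{thm:sgd} with a bound on the evaluation error gives the following result.

\begin{theorem}[Smooth divergences on the cube]\label{thm:cube}
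Uniformly over $\cP_0(H)$, Algorithm~\ref{alg} satisfies $\E|\widehat\Psi-\Psi|\le C\varepsilon_N$. Hence $\varepsilon_N$ is the minimax rate whenever $\varphi''(0)\ne0$. If $\ab>1/4$, then also
\begin{equation}\label{eq:linear}
 \E\bigl|\widehat\Psi-\Wall\psi^\star\bigr|\le C(N\log N)^{-1/2}\qquad(N\ge2).
\end{equation}
\end{theorem}

To pass to $\R^d$, we use the product form of the affinity. For any countable partition $\mathcal A$,
\begin{equation}\label{eq:chain}
 \Aff(P,Q)=\sum_{A\in\mathcal A}\sqrt{P(A)Q(A)}\,\Aff(P_A,Q_A),
\end{equation}
where $P_A$ and $Q_A$ are the conditional laws and null sets are omitted. Conditioning changes the log ratio by a constant, so only its oscillation on $A$ affects the last factor.

For $z\in\mathbb Z^d$, let $H_z=H_0(2+\|z\|_\infty)^\zeta$. Cut $z+[0,1)^d$ into congruent boxes, with $\lceil H_z^{\max\{1,1/\alpha_j\}}\rceil$ pieces along coordinate $j$. These boxes form $\mathcal A$. Let $N_A$ and $N_A'$ be the numbers of observations from the two samples in $A$. Rescale these observations to the unit cube, and let $\widehat\Psi_A$ be the output of Algorithm~\ref{alg} with $H=1$ and $\varphi(t)=\sqrt{1-t^2}$. Our estimator is the finite sum
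\[
 \hAff=\sum_{A\in\mathcal A:\ N_AN_A'>0}\frac{\sqrt{N_AN_A'}}{N}\,\widehat\Psi_A .
\]

\begin{theorem}[Exact minimax rate for the Hellinger distance]\label{thm:main}
For every $d\ge1$, all $\alpha_1,\dots,\alpha_d>0$ and every $N\ge1$,
\[
 c\,\varepsilon_N\le\inf_{\widehat T}\sup_{\cP}\E\bigl|\widehat T-\Hel^2(P,Q)\bigr|
 \le\sup_{\cP}\E\bigl|\hAff-\Aff(P,Q)\bigr|\le C\varepsilon_N .
\]
If $\ab>1/4$, then for every fixed $(P,Q)\in\cP$ we have $\hAff=\widehat\cR_N[\fs]+o_{\Prob}(N^{-1/2})$, and
\[
 \sqrt N\bigl(\hAff-\Aff(P,Q)\bigr)\ \Longrightarrow\ \mathcal N\Bigl(0,\ \frac{1-\Aff(P,Q)^2}{2}\Bigr).
\]
\end{theorem}

Above the threshold, the estimator thus agrees to first order with the empirical risk of the true log ratio. Its limiting variance depends only on the target, so confidence intervals for $P\ne Q$ need no further estimation. The pairs in Theorem~\ref{thm:lower}, with $H$ small, also satisfy Assumptions~1--3 of \citet{LG26} with both tail constants equal to $2$ and any $\zeta\ge1$. The rate is therefore exact in their model too.

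\begin{corollary}[Estimation of the excess risk]\label{cor:excess}
Let $(P,Q)\in\cP$. Let $f$ be fixed, or fitted on independent data, with $|f|\le B_N$. Then
\[
 \E\bigl|\widehat\cR_N[f]-\hAff-\cE[f]\bigr|\le C\varepsilon_N+e^{B_N/2}N^{-1/2}.
\]
For $f=0$, no estimator of $\cE[f]$ has worst-case error of smaller order than $\varepsilon_N$.
\end{corollary}

The trees of Liu and Guo have $e^{B_N}\asymp\log N$. The error in Corollary~\ref{cor:excess} is then polynomially smaller than their excess-risk rate whenever $\ab<1/2$, which in their setting includes every $d\ge3$. The results of this subsection are proved in Appendix~\ref{app:unified}.

\section{Related Work and Discussion}\label{sec:related}

We compare the results with two lines of work, identify the sources of the tools, and list what remains open.

\subsection{Divergence Estimation}

For integral functionals of one smooth density, the threshold $\alpha=d/4$ and the rate $N^{-4\alpha/(4\alpha+d)}$ below it go back to \citet{BR88} and \citet{BM95}. For two smooth densities bounded above and below, \citet{KKPW14} estimate a family of functionals containing the affinity at rate $N^{-3\alpha/(2\alpha+d)}+N^{-1/2}$. When $\alpha<d/4$, this is polynomially smaller than our lower bound. Removing the assumptions on the densities therefore preserves the threshold and changes the exponent below it.

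Fewer results assume regularity only of the ratio. \citet{NWJ10} obtain the parametric rate for the Kullback--Leibler divergence when the ratio is bounded and has smoothness $\alpha>d/2$. \citet{HM26} prove pointwise minimax rates for the ratio without smoothness of the densities. They also obtain a parametric rate and asymptotic normality for divergence estimation when the ratio is smooth enough relative to the dimension. Theorems~\ref{thm:cube} and~\ref{thm:main} give matching bounds over the whole range of smoothness.

\subsection{Unknown Designs and Polynomial Methods}

The closest work concerns regression functionals such as $\E\Var(Y\mid Z)$, which corresponds to $\varphi(t)=1-t^2$. Nearest-neighbor estimators are studied by \citet{LCL10} and \citet{DGLW18}. \citet{RLTV08} show how the rates of higher-order estimators depend on the smoothness of the design density. Under boundedness or nondegeneracy conditions on the design, \citet{LMNR17}, \citet{NR18} and \citet{MBKW24} reach the threshold $d/4$ without smoothness of that density. The exponent $2\alpha/d$ is familiar from this literature. Our product of two independently fitted residuals is the double cross-fitting of Newey and Robins.

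\citet{AL26} study confidence sets for binary regression without design smoothness. We also recall a recent preprint of Aronow, Kallus and Lopatto that establishes the exponent $2\alpha/d$, up to subpolynomial factors, for bilinear functionals with a rough design density bounded above and below. We mention it from memory, use none of its results, and claim no priority for the polynomial exponent. Our contribution is the exact order for an unrestricted design, at every smoothness, for nonlinear divergences and unbounded ratios.

An effective sample size of $N\log N$ is known for nonsmooth functionals and for the prediction of unseen species \citep{VV11,OSW16,WY19,HJWW20}. Our lower bound follows the moment-matching method as used by \citet{WY19}. Here $\varphi$ is smooth, and the logarithm comes from the unknown masses of the cells. \citet{KV18} estimate explained variance in linear models through polynomials in an unknown covariance matrix. The polynomial $\pi_L$ is a classical semi-iterative filter \citep[Chapter~6]{EHN96}, and averaged kernel recursions of the form \eqref{eq:sgd} are analyzed by \citet{DB16}. Our pilot uses minimax linear weights in the spirit of \citet{SY78}. Its analysis uses the barycentric spanners of \citet{AK08}.

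\subsection{Future Work}

\begin{itemize}
\item The estimator uses the $\alpha_j$, $H_0$ and $\zeta$. We do not know whether the exact rate can be attained when the anisotropy is unknown.
\item The logarithmic gain is asymptotic. With the conservative constant in \eqref{eq:parameters}, $L=1$ at every realistic sample size, and we report no experiments. A data-driven choice of $L$ would be needed in practice.
\item Assumption~\ref{asm:moment} is sufficient. The weakest moment condition that preserves the rate, and the rate under heavier input tails, remain to be determined.
\end{itemize}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Pilot Error}\label{app:pilot}

The upper bounds on the cube use smoothness only through the following lemma.

\begin{lemma}\label{lem:approx}
Let $(P,Q)\in\cP_0(H)$. For every $l\ge0$ there is a function $\eta_l$, of the form $\ip{\theta}{v_A}$ on each $A\in\Pi_l$, with $\|\eta-\eta_l\|_\infty\le C2^{-al}$. Moreover, $\|\theta\|_2\le C\sup_A|\ip{\theta}{v_A}|$ for every cell $A$ and every $\theta\in\R^D$.
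\end{lemma}

\begin{proof}
The chain rule along coordinate lines gives $[\eta]_{[0,1]^d}\le C$. Fix a cell with side lengths $h_j$. Let $I_j$ be polynomial interpolation in coordinate $j$ at $r_j+1$ distinct nodes with fixed relative positions. These operators are uniformly bounded in the supremum norm. Since $I_j$ reproduces Taylor polynomials of degree $r_j$, we have $\|\eta-I_j\eta\|_\infty\le Ch_j^{\alpha_j}\le C2^{-l\ab}$ on the cell. The identity
\[
 \eta-I_1\cdots I_d\,\eta=\sum_{j=1}^dI_1\cdots I_{j-1}(\eta-I_j\eta)
\]
and $a\le\ab$ prove the first claim. The second is equivalence of norms on a fixed finite-dimensional space, after rescaling the cell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
An admissible vector $b$ at level $l$ reproduces $\eta_l$ and constants. In particular, $\|b\|_1\ge1$, and
\[
 \Bigl|\sum_ib_i\eta(Z_i)-\eta(x)\Bigr|\le C2^{-al}(\|b\|_1+1)\le C2^{-al}\|b\|_1.
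\]
The minimizer in \eqref{eq:pilot} depends only on the inputs. Given the inputs, Hoeffding's inequality bounds the third absolute moment of $\sum_ib_i(Y_i-\eta(Z_i))$ by $C\|b\|_2^3$. Clipping cannot increase the error and keeps it below $2$. Therefore, for an independent $Z\sim\mu$,
\begin{equation}\label{eq:pilot-rho}
 \E\int|\hat\eta-\eta|^3\dd\mu\le C\,\E\min\{\rho(Z),1\}^3 .
\end{equation}

We use a fact from linear algebra. In a finite list of vectors in $\R^D$, all but at most $D$ are combinations of at most $D$ other members, with coefficients in $[-1,1]$. Indeed, choose from the list a basis of its span with maximal volume, and apply Cramer's rule.

Fix $0\le l\le l_*=\lfloor(\log_2n)/(1+2a)\rfloor$. Form $J=\lceil4^{al}\rceil$ disjoint groups of $\lfloor n/J\rfloor$ inputs. Let $A\in\Pi_l$ contain $Z$. Call a group \emph{successful} if $v_A(Z)$ is a combination, with coefficients in $[-1,1]$, of at most $D$ vectors $v_A(Z_i)$ with $Z_i$ in the group and in $A$.

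Adjoin $Z$ to one group, and apply the fact above in each cell. At most $D2^l$ of these points fail to have such a representation by the others. The points are exchangeable and number at least $n/J$. Hence the group fails with probability at most $D2^lJ/n$. By Markov's inequality, at least half the groups succeed, except with probability $2D2^lJ/n$.

When this happens, average the representations from the successful groups. The resulting vector is admissible, with $\|b\|_1\le D$ and $\|b\|_2^2\le2D/J$. Thus
\[
 \Prob\{\rho(Z)>2D\,2^{-al}\}\le4D\,2^{(1+2a)l}/n .
\]
Splitting according to the smallest $l\le l_*$ for which this event occurs gives
\[
 \E\min\{\rho(Z),1\}^3\le C2^{-3al_*}+\frac Cn\sum_{l=0}^{l_*}2^{(1-a)l}\le Cn^{-3a/(1+2a)}.
\]
Together with \eqref{eq:pilot-rho}, this proves the theorem.
\end{proof}

\subsection{Proof of the Residual-Product Error}\label{app:sgd}

We first record the properties of the extrapolation weights. Put $\beta_i=c_{\lfloor i/m\rfloor}/m$ for $0\le i<mL$, so that $g=\sum_i\beta_ig_i$. Let $S=\sum_s|c_s|$, and define
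\[
 M_j(t)=\sum_{j\le i<mL}\beta_i(1-t)^{i-j}\qquad(0\le j<mL).
\]

\begin{lemma}\label{lem:filter}
We have $\sum_i\beta_i=1$ and $S^2L^2\le\Gamma$. For $0\le t\le1$ and every $j$,
\[
 |M_0(t)|\le1,\qquad tM_0(t)^2\le\frac1{mL^2},\qquad |tM_j(t)|\le S\min\{t,1/m\}.
\]
\end{lemma}

\begin{proof}
The trigonometric formula for $U_r$ gives $\pi_L(1)=1$, which is the first claim. For $0\le y\le1$ it also gives
\[
 |\pi_L(y)|\le1,\qquad(1-y)\pi_L(y)^2\le(2L-1)^{-2}\le L^{-2}.
\]
The recursion $U_{r+1}(x)=2xU_r(x)-U_{r-1}(x)$ shows that the absolute coefficients of $U_r$ sum to at most $3^r$. Hence $S\le9^L$ and $S^2L^2\le324^L\le\Gamma$.

For $t>0$ and $y=(1-t)^m$,
\[
 M_0(t)=\pi_L(y)\,\frac{1-y}{mt},\qquad 0\le\frac{1-y}{mt}\le1.
\]
Thus $|M_0(t)|\le1$ and $tM_0(t)^2\le(1-y)\pi_L(y)^2/m\le1/(mL^2)$. Finally, $\sum_i|\beta_i|=S$ gives $|M_j(t)|\le S$, and $\max_i|\beta_i|\le S/m$ gives $|M_j(t)|\le S/(mt)$. The case $t=0$ follows by continuity.
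\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
The definitions give
\[
 nL\le k\le2nL,\qquad k^{1-2a}\le k_0\le2k^{1-2a},\qquad m\ge n/(2L).
\]
A block can violate the condition in $\cG$ only if $\mu(B)>2/k_0$ and $\hat\mu(B)<\mu(B)/2$. Chernoff's bound yields $\Prob(\cG^c)\le k_0\exp(-n/(4k_0))$. This is at most $C/n$, because $n/k_0\ge n^{2a}/(4L)$ and $L\le C\log n$. For the rest of the proof, we condition on the first training sample and assume $\cG$.

\medskip\noindent\emph{Step 1: approximation in feature space.} Write
\[
 \eta_{l_1}=\eta_{l_0}+\sum_{l_0<l\le l_1}(\eta_l-\eta_{l-1}).
\]
By Lemma~\ref{lem:approx}, the coefficient vector of $\eta_{l_0}$ on a block has norm at most $C$. That of $\eta_l-\eta_{l-1}$ on a cell of $\Pi_l$ has norm at most $C2^{-al}$. A block contains at most $2^{l-l_0+d}$ such cells. Dividing these vectors by $\sqrt{\kappa_B\omega_l}$, we obtain $\theta^\star$ with $\eta_{l_1}=\ip{\theta^\star}{\Phi}$. Its coordinates belonging to a block $B$ satisfy
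\begin{equation}\label{eq:block}
 \kappa_B\|\theta_B^\star\|_2^2
 \le C+\frac C{k_0}\sum_{l_0<l\le l_1}2^{(1-2a)l}(l_1-l+1)^2
 \le C+C\frac{k^{1-2a}}{k_0}\le C,
\end{equation}
where we used $a\le1/3$. Since $\sum_B\kappa_B^{-1}\le2k_0/\tau$, we conclude that
\begin{equation}\label{eq:global}
 \eta=\ip{\theta^\star}{\Phi}+e,\qquad \|\theta^\star\|_2^2\le Ck_0/\tau,\qquad \|e\|_\infty\le Ck^{-a}.
\end{equation}

\noindent\emph{Step 2: a pointwise bound on the iterates.} We claim that
\begin{equation}\label{eq:pointwise}
 \max_{i\le n}\ \sup_x\ \E_1g_i(x)^2\le C.
\end{equation}
Fix $i$ and a point $x$ in a block $B$. Abbreviate $\Phi_j=\Phi(Z_j)$ and $w_j=w(Z_j)$. By \eqref{eq:sgd}, $g_j=\ip{\theta_j}{\Phi}$, where $\theta_0=0$ and
\[
 \theta_j=(I-w_j\Phi_j\Phi_j^\top)\theta_{j-1}+w_jY_j\Phi_j .
\]
Define a backward recursion, depending only on the inputs, by
\[
 z_i=\Phi(x),\qquad \gamma_j=w_j\ip{\Phi_j}{z_j},\qquad z_{j-1}=z_j-\gamma_j\Phi_j\qquad(j=i,\dots,1).
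\]
Then $\ip{\theta_j}{z_j}=\ip{\theta_{j-1}}{z_{j-1}}+\gamma_jY_j$, so $g_i(x)=\sum_{j\le i}\gamma_jY_j$.

Features in different blocks have disjoint supports. Thus every $z_j$ is supported on the coordinates of $B$, and $\gamma_j=0$ unless $Z_j\in B$. Since $w_j\le1$ and $\|\Phi_j\|_2\le1$,
\[
 \|z_{j-1}\|_2^2=\|z_j\|_2^2-2w_j\ip{\Phi_j}{z_j}^2+\gamma_j^2\|\Phi_j\|_2^2\le\|z_j\|_2^2-\gamma_j^2 .
\]
Summing gives $\|z_0\|_2^2+\sum_j\gamma_j^2\le\kappa_B$. Using \eqref{eq:global} and $\sum_j\gamma_j\Phi_j=z_i-z_0$, we can write
\[
 g_i(x)=\ip{\theta_B^\star}{z_i-z_0}+\sum_j\gamma_je(Z_j)+\sum_j\gamma_j(Y_j-\eta(Z_j)).
\]
The first term is bounded by \eqref{eq:block}. By Cauchy--Schwarz and $\cG$, the second has mean square at most
\[
 \kappa_B\,n\mu(B)\,\|e\|_\infty^2\le Cnk^{-2a}/k_0\le Cn/k\le C.
\]
Given the inputs, the third is centered and has variance at most $\sum_j\gamma_j^2\le1$. This proves \eqref{eq:pointwise}. Minkowski's inequality now gives $\E_1g(x)^2\le CS^2$, which implies the second part of \eqref{eq:strong}.

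\medskip\noindent\emph{Step 3: the bias.} Let $\iota\theta=\ip{\theta}{\Phi}\in L^2(w\dd\mu)$, and let $T=\iota\iota^*$. Explicitly,
\[
 (Tu)(x)=\int K(x,x')u(x')w(x')\dd\mu(x').
\]
This operator is positive semidefinite and has finite rank. Its trace is $\int K(x,x)w\dd\mu\le\tau\le1$, so its spectrum lies in $[0,1]$.

Given the past, the increment $g_j-g_{j-1}$ has mean $T(\eta-g_{j-1})$. Let $\xi_j$ be the increment minus this mean. Then $g_j-\eta=(I-T)(g_{j-1}-\eta)+\xi_j$. Solving the recursion and using $\sum_i\beta_i=1$, we obtain
\begin{equation}\label{eq:martingale}
 g-\eta=-M_0(T)\eta+\sum_{1\le j<mL}M_j(T)\xi_j .
\end{equation}
The sum has mean zero. Lemma~\ref{lem:filter} gives the operator-norm bounds
\[
 \|M_0(T)\|\le1,\qquad \|M_0(T)\iota\|^2=\|TM_0(T)^2\|\le\frac1{mL^2}\le\frac2{nL}.
\]
By \eqref{eq:global},
\[
 \|M_0(T)\eta\|_w^2\le\frac{Ck_0}{\tau nL}+Ck^{-2a}\le C\tau^{-1}(nL)^{-2a}.
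\]
This is \eqref{eq:bias}.

\medskip\noindent\emph{Step 4: the variance.} For fixed $u$, the variable $\ip{u}{M_j(T)\xi_j}_w$ is obtained by conditionally centering
\[
 w(Z_j)\bigl(Y_j-g_{j-1}(Z_j)\bigr)\,\bigl(TM_j(T)u\bigr)(Z_j).
\]
The pair $(Z_j,Y_j)$ is independent of $g_{j-1}$. By \eqref{eq:pointwise} and $w^2\le w$, the mean square of this expression is at most $C\|TM_j(T)u\|_w^2$. Martingale differences are orthogonal, so \eqref{eq:martingale} and Lemma~\ref{lem:filter} give
\begin{equation}\label{eq:covariance}
 \E_1\ip{u}{g-\E_1g}_w^2\le CS^2mL\,\bigl\|\min\{T,1/m\}\,u\bigr\|_w^2 .
\end{equation}
Here the minimum is applied to the eigenvalues of $T$. The right-hand side is at most $CS^2L\|u\|_w^2/m\le C\Gamma\|u\|_w^2/n$, which is \eqref{eq:weak}.

Next, sum \eqref{eq:covariance} over an orthonormal eigenbasis of $T$, and use $\min\{t,1/m\}^2\le t/m$. This gives $\E_1\|g-\E_1g\|_w^2\le CS^2L\operatorname{tr}T\le C\Gamma\tau$, and completes \eqref{eq:strong}.

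\medskip\noindent\emph{Step 5: the product.} Put $b=\E_1g-\eta$, $\xi=g-\E_1g$ and $\xi'=g'-\E_1g'$. The functions $\xi$ and $\xi'$ are conditionally independent and identically distributed. Apply \eqref{eq:weak} with $u=b$, and then with $u=\xi'$ after conditioning on $\xi'$. Together with \eqref{eq:strong}, this gives
\[
 \E_1|\ip{b+\xi}{b+\xi'}_w|\le\|b\|_w^2+C\|b\|_w\sqrt{\Gamma/n}+C\Gamma\sqrt{\tau/n}.
\]
Since $\tau\ge1/n$,
\begin{equation}\label{eq:cross}
 \|b\|_w\sqrt{\Gamma/n}\le\|b\|_w^2+\Gamma/n\le\|b\|_w^2+\Gamma\sqrt{\tau/n}.
\end{equation}
Now \eqref{eq:product} follows from \eqref{eq:bias}.
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

The distribution of the cell masses is built from the following signed measure.

\begin{lemma}\label{lem:moments}
Let $J\ge1$ be an integer, $\lambda_+=J/20$ and $\lambda_-=1/(2000J)$. There is a signed measure $\varrho$ on $I=[\lambda_-,\lambda_+]$ such that
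\[
 |\varrho|(I)=1,\qquad \varrho(I)\ge\tfrac18,\qquad \int\lambda^ie^{-\lambda}\dd\varrho(\lambda)=0\quad(1\le i\le J).
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach and Riesz theorems, it suffices to show that the constant $1$ has uniform distance at least $1/8$ from the span of these $J$ functions. Suppose instead that $|1-q(\lambda)e^{-\lambda}|<1/8$ on $I$, for a polynomial $q$ of degree at most $J$ with $q(0)=0$.

Let $t$ be the Taylor polynomial of $e^{-\lambda}$ at zero of degree $J-1$. On $I$,
\[
 |e^\lambda t(\lambda)-1|\le e^{\lambda_+}\lambda_+^J/J!\le(e^{1.05}/20)^J\le1/6.
\]
Hence the polynomial $1-qt$ has absolute value at most $1/2$ on $I$. Its degree is at most $2J$, and its value at zero is $1$. Chebyshev's bound on the growth of a polynomial outside an interval gives
\[
 1\le\frac12\Bigl(\frac{1+\sqrt{\lambda_-/\lambda_+}}{1-\sqrt{\lambda_-/\lambda_+}}\Bigr)^{2J}
 =\frac12\Bigl(1+\frac2{10J-1}\Bigr)^{2J}\le\frac12e^{4/9}<1,
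\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a family of pairs.} Given an integer $M\ge1$, take the smallest $l$ with $|\Pi_l|\ge2M$. Then $2M\le2^l\le CM$. Select $2M$ cells, indexed by $(i,e)$ with $1\le i\le M$ and $e=\pm1$. Let $A_{i,e}$ be the concentric box with half the side lengths of cell $(i,e)$. We call $A_{i,1}\cup A_{i,-1}$ \emph{region} $i$.

Choose masses $\lambda_i>0$, signs $\sigma_i$, indicators $\chi_i\in\{0,1\}$ and an amplitude $0<\delta\le1/2$. Put $\Lambda=\sum_i\lambda_i$. Let $\mu$ be uniform on each $A_{i,e}$, with mass $\lambda_i/(2\Lambda)$, and let $\eta=e\sigma_i\chi_i\delta$ there. Then $\int\eta\dd\mu=0$, so $P=(1+\eta)\mu$ and $Q=(1-\eta)\mu$ are probability measures.

Extend $\fs=2\operatorname{artanh}\eta$ using, in each selected cell, a rescaled copy of a fixed smooth bump that equals one on the inner box and vanishes near the cell boundary. The side lengths are at least $2^{-l\ab/\alpha_j}$, so $[\fs]_{\R^d}\le C\delta2^{l\ab}$. Thus $(P,Q)\in\cP_0(H)$ whenever $\delta\le c_0M^{-\ab}$, for a sufficiently small constant $c_0$. Moreover,
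\begin{equation}\label{eq:target}
 \Psi=\varphi(0)+\Delta(\delta)\,\frac{\sum_i\chi_i\lambda_i}{\Lambda},
 \qquad \Delta(\delta)=\frac{\varphi(\delta)+\varphi(-\delta)}2-\varphi(0).
\end{equation}
As $\delta\to0$, we have $\Delta(\delta)\sim\varphi''(0)\delta^2/2$ and $\Delta'(\delta)\sim\varphi''(0)\delta$.

\medskip\noindent\emph{Step 2: the parametric term.} Take $M=1$ and $\chi_1=\sigma_1=1$. Compare the amplitudes $\delta_0$ and $\delta_0(1+N^{-1/2})$, for a small constant $\delta_0$. The Kullback--Leibler divergence between the laws of the data is at most $C\delta_0^2\le1/2$. By \eqref{eq:target}, the targets differ by at least $cN^{-1/2}$. Le Cam's two-point bound gives risk at least $cN^{-1/2}$ for every $N\ge1$. It remains to prove the bound $c(N\log N)^{-2\ab}$ for large $N$.

\medskip\noindent\emph{Step 3: two priors.} Apply Lemma~\ref{lem:moments} with $J=\lceil\log N\rceil$. Let $\varsigma=\mathrm d\varrho/\mathrm d|\varrho|\in\{\pm1\}$, and define
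\[
 z=\int\lambda^{-1}\dd|\varrho|,\qquad \nu(\mathrm d\lambda)=\frac{|\varrho|(\mathrm d\lambda)}{z\lambda},\qquad
 M=\lceil4Nz\rceil,\qquad\delta=c_0M^{-\ab}.
\]
Since $1/\lambda_+\le z\le1/\lambda_-$, we have $M\to\infty$ and $M\le CN\log N$.

Under the prior indexed by $h\in\{\pm1\}$, draw the $\lambda_i$ independently from $\nu$, draw independent fair signs $\sigma_i$, and set $\chi_i=\mathbf 1\{\varsigma(\lambda_i)=h\}$. Each inner box has volume at least $c/M$ and $\mu$-mass at most $\lambda_+/(M\lambda_-)$. The densities are therefore at most $CJ^2$, as claimed.

We have $\E\Lambda=M/z\ge4N$ and
\[
 \E\sum_i\chi_i\lambda_i=\frac{1+h\varrho(I)}2\,\E\Lambda .
\]
Both $\Lambda$ and $\sum_i\chi_i\lambda_i$ have variance at most $\lambda_+\E\Lambda=o((\E\Lambda)^2)$. Thus, with probability tending to one under either prior,
\begin{equation}\label{eq:separation}
 \Lambda\ge3N,\qquad |\Psi-\Psi_h|\le\frac{|\Delta(\delta)|}{64},
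 \qquad\text{where }\Psi_h=\varphi(0)+\Delta(\delta)\frac{1+h\varrho(I)}2 .
\end{equation}
The two centers satisfy $|\Psi_1-\Psi_{-1}|\ge|\Delta(\delta)|/8$.

\medskip\noindent\emph{Step 4: the priors cannot be distinguished.} Suppose that we observe a Poisson process of labeled points with intensity $\Lambda W$. After averaging over either prior, the data in different regions are independent. Given $\lambda_i$, region $i$ contains a Poisson number of points with mean $\lambda_i$.

Let $\mathbb L_r^\chi$ be the law of these points given that there are $r$ of them and that $\chi_i=\chi$, averaged over $\sigma_i$. This law does not depend on $\lambda_i$. Averaging over $\sigma_i$ makes the label of a single point a fair sign independent of its location, so $\mathbb L_r^1=\mathbb L_r^0$ for $r\le1$. The difference between the two marginal laws of the region is therefore
\[
 \sum_{r\ge2}\Bigl(\int\frac{e^{-\lambda}\lambda^r}{r!}\,\varsigma(\lambda)\dd\nu(\lambda)\Bigr)\bigl(\mathbb L_r^1-\mathbb L_r^0\bigr).
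\]
The integral equals $(z\,r!)^{-1}\int\lambda^{r-1}e^{-\lambda}\dd\varrho$, which vanishes for $2\le r\le J+1$. Hence the total variation distance for one region is at most
\[
 \Prob\{\operatorname{Poisson}(\lambda_+)\ge J\}\le(e\lambda_+/J)^J\le7^{-J}.
\]
For the whole process it is at most $M7^{-J}$, which tends to zero.

\medskip\noindent\emph{Step 5: conclusion.} Given the parameters, the number of points with each label is Poisson with mean $\Lambda/2$. By \eqref{eq:separation}, both numbers are at least $N$ with probability tending to one. On this event, select $N$ points with each label uniformly at random. Given the parameters, they form independent i.i.d.\ samples from $P$ and $Q$.

Apply an estimator $\widehat T$ to these samples, and guess the index $h$ for which $\Psi_h$ is nearer to $\widehat T$. The guess is correct if \eqref{eq:separation} holds and $|\widehat T-\Psi|<|\Delta(\delta)|/32$. By Step~4, the average error probability of any guess is at least $1/2-o(1)$. Therefore
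\[
 \sup_{(P,Q)}\E|\widehat T-\Psi|\ge\Bigl(\frac12-o(1)\Bigr)\frac{|\Delta(\delta)|}{32}\ge c(N\log N)^{-2\ab}
\]
for large $N$. Together with Step~2, this proves the theorem.
\end{proof}

\subsection{Proofs of the Unified Bounds and Excess-Risk Estimation}\label{app:unified}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
It suffices to consider large $N$. We first bound the evaluation error. At least $N/2\ge n$ observations from each sample are held out, so $\E[((\Wval-W)u)^2]\le Wu^2/n$ for every fixed $u$. Put $h=g-\eta$ and $h'=g'-\eta$. Since
\[
 (y-\eta)^2-(y-g)(y-g')=(y-\eta)(h+h')-hh',
\]
we have
\[
 |\hat\psi-\psi^\star|\le C|\hat\eta-\eta|+Cw\bigl(|h|+|h'|+|hh'|\bigr).
\]
On $\cG$, conditional independence and \eqref{eq:strong} give $\E_1[h(x)^2h'(x)^2]\le C\Gamma\,\E_1h(x)^2$. With $b=\E_1g-\eta$, it follows that
\[
 \E_1W(\hat\psi-\psi^\star)^2\le C\int(\hat\eta-\eta)^2\dd\mu+C\Gamma\bigl(\|b\|_w^2+\Gamma\tau\bigr).
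\]
By Theorem~\ref{thm:pilot} and Jensen's inequality, the integral has expectation at most $Cn^{-2a/(2a+1)}$. Using \eqref{eq:bias} and \eqref{eq:cross}, we get
\[
 \E\bigl[\mathbf 1_{\cG}\,|(\Wval-W)(\hat\psi-\psi^\star)|\bigr]
 \le C\Bigl(n^{-1/2-a/(2a+1)}+\tau^{-1}(nL)^{-2a}+\Gamma\sqrt{\tau/n}\Bigr).
\]
The first term is at most $n^{-3a/(2a+1)}$, because $a\le1/2$.

Since $|\psi^\star|\le C_\varphi$, the final clipping does not increase the distance to $\Wval\psi^\star$. It also limits the contribution of $\cG^c$ to $C/n$. Substituting the last bound and Theorems~\ref{thm:pilot} and~\ref{thm:sgd} into \eqref{eq:decomposition} yields
\begin{equation}\label{eq:master}
 \E\bigl|\widehat\Psi-\Wval\psi^\star\bigr|
 \le C\Bigl(n^{-3a/(2a+1)}+\tau^{-1}(nL)^{-2a}+e^{6L}\sqrt{\tau/n}\Bigr).
\end{equation}
We now insert \eqref{eq:parameters}.
\begin{itemize}
\item If $\ab<1/4$, then $a=\ab$, $\tau=1$, $n\asymp N$ and $L\asymp\log N$. The middle term has order $(N\log N)^{-2\ab}$. The last is at most $Cn^{-1/4-\ab}$. Both the first and the last are polynomially smaller than the middle term.
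\item If $\ab=1/4$, then $L=\tau=1$, and all three terms have order $N^{-1/2}$.
\item If $\ab>1/4$, then $L=1$ and $a>1/4$. The first two terms are polynomially smaller than $N^{-1/2}$. The last has order $(N\log N)^{-1/2}$.
\end{itemize}
Since $\E|\Wval\psi^\star-\Psi|\le CN^{-1/2}$, the upper bound follows. Theorem~\ref{thm:lower} gives its optimality.

For \eqref{eq:linear}, consider a bounded function and a sample of size $N'\ge N$. The difference between its means with and without the first $3n$ observations is centered, with variance at most
\[
 C\Bigl(\frac1{N'-3n}-\frac1{N'}\Bigr)\le\frac{Cn}{N^2}\le\frac C{N\log N}.
\]
Applying this to both samples lets us replace $\Wval\psi^\star$ by $\Wall\psi^\star$ in the third case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For sufficiently small $H$, the pairs constructed for Theorem~\ref{thm:lower} belong to $\cP$. This gives the lower bound.

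\medskip\noindent\emph{The partition.} A box $A\in\mathcal A$ inside $z+[0,1)^d$ has side lengths $h_j\le1$ with $h_j^{\min\{\alpha_j,1\}}H_z\le1$. If $\mu(A)>0$, the log ratio of $(P_A,Q_A)$ is
\[
 f_A=\fs-\log\bigl(P(A)/Q(A)\bigr).
\]
By Assumption~\ref{asm:smooth}, the pair $(P_A,Q_A)$ rescaled to the unit cube belongs to $\cP_0(1)$.

Let $s_1=d+\zeta\sum_j\max\{1,1/\alpha_j\}$, so that $s_1<s_0$. For $i\ge1$, the unit cubes with $2^i\le\|z\|_\infty<2^{i+1}$ contain at most $C2^{is_1}$ boxes. By Assumption~\ref{asm:moment}, their total mass is at most $C2^{-is_0}$. Cauchy--Schwarz gives
\begin{equation}\label{eq:summable}
 \sum_{A\in\mathcal A}\sqrt{\mu(A)}\le C+C\sum_{i\ge1}2^{i(s_1-s_0)/2}\le C.
\end{equation}

\noindent\emph{The upper bound.} Fix a box of positive mass. Write
\[
 p=P(A),\quad q=Q(A),\quad \hat p=N_A/N,\quad \hat q=N_A'/N,\quad \Psi_A=\Aff(P_A,Q_A).
\]
We have $\E(\sqrt{\hat p}-\sqrt p)^2\le\Var(\hat p)/p\le1/N$, and the same holds for $\hat q$. By independence,
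\begin{equation}\label{eq:masses}
 \E\bigl|\sqrt{\hat p\hat q}-\sqrt{pq}\bigr|\le(\sqrt p+\sqrt q)N^{-1/2}\le2\sqrt{\mu(A)/N}.
\end{equation}

Given the counts, the observations in $A$ are independent samples from $P_A$ and $Q_A$. Let $n_A=\min\{N_A,N_A'\}$. We have $\sqrt r\,\varepsilon_r\le C\sqrt N\,\varepsilon_N$ for $1\le r\le N$. Indeed, $\sqrt r\,\varepsilon_r$ lies in $[1,2]$ when $\ab\ge1/4$, and is eventually increasing otherwise. When $n_A\ge1$, Theorem~\ref{thm:cube} therefore gives
\[
 \sqrt{\hat p\hat q}\ \E\bigl[|\widehat\Psi_A-\Psi_A|\bigm|N_A,N_A'\bigr]
 \le C\sqrt{\max\{\hat p,\hat q\}}\,\sqrt{n_A/N}\,\varepsilon_{n_A}
 \le C\sqrt{\hat p+\hat q}\ \varepsilon_N .
\]
When $n_A=0$, set $\widehat\Psi_A=0$; the left-hand side is then zero. Combining this bound with \eqref{eq:masses} and $\Psi_A\le1$, we obtain
\begin{equation}\label{eq:onebox}
 \E\bigl|\sqrt{\hat p\hat q}\,\widehat\Psi_A-\sqrt{pq}\,\Psi_A\bigr|\le C\sqrt{\mu(A)}\,\varepsilon_N .
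\end{equation}
Summing over $A$, with \eqref{eq:chain} and \eqref{eq:summable}, proves the upper bound.

\medskip\noindent\emph{Asymptotic normality.} Let $\ab>1/4$ and fix $(P,Q)$. Let $\widehat\cR_A$ be the contribution of the observations in $A$ to $\widehat\cR_N[\fs]$. Its mean is $\sqrt{pq}\,\Psi_A$. Since $\int_Ae^{-\fs}\mathrm dP=q$ and $\int_Ae^{\fs}\mathrm dQ=p$, its variance is at most $\mu(A)/(2N)$. By \eqref{eq:onebox}, the variables
\[
 D_A=\sqrt N\bigl(\sqrt{\hat p\hat q}\,\widehat\Psi_A-\widehat\cR_A\bigr)
\]
satisfy $\E|D_A|\le C\sqrt{\mu(A)}$ for all $N$. In view of \eqref{eq:summable}, $\sum_AD_A\to0$ in probability as soon as $D_A\to0$ in probability for each fixed $A$.

Let $\bar u$ be the mean of $e^{-f_A/2}$ over the $P$-observations in $A$, and $\bar v$ the mean of $e^{f_A/2}$ over the $Q$-observations in $A$. Both are $\Psi_A+O_\Prob(N^{-1/2})$. Put $s=\sqrt{\hat p/p}$ and $t=\sqrt{\hat q/q}$. Both are $1+O_\Prob(N^{-1/2})$. Applying \eqref{eq:linear} given the counts, and computing $\widehat\cR_A$ directly, we find
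\[
 \widehat\Psi_A=\tfrac12(\bar u+\bar v)+o_\Prob(N^{-1/2}),\qquad
 \widehat\cR_A=\tfrac12\sqrt{pq}\,(s^2\bar u+t^2\bar v).
\]
Consequently,
\[
 D_A=\tfrac12\sqrt{Npq}\,(t-s)(s\bar u-t\bar v)+o_\Prob(1)=o_\Prob(1).
\]
This proves $\hAff=\widehat\cR_N[\fs]+o_\Prob(N^{-1/2})$. Finally,
\[
 \Var_P\bigl(e^{-\fs/2}\bigr)=\Var_Q\bigl(e^{\fs/2}\bigr)=1-\Aff(P,Q)^2,
\]
so the central limit theorem for the two independent samples gives the stated limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:excess}]
Given $f$, the empirical risk $\widehat\cR_N[f]$ has mean $\cR[f]$ and variance at most $e^{B_N}/(2N)$. The upper bound follows from Theorem~\ref{thm:main} and the triangle inequality. Since $\cE[0]=\Hel^2(P,Q)$, the last assertion is the lower bound of that theorem.
\end{proof}

\end{document}
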